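# A Moment-Free Berry–Esseen Theorem for the Martingale Kernel Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Ramdas showed that their martingale MMD (mMMD) statistic is asymptotically standard Gaussian under the null, for non-random kernels with kurtosis $o(\log^2 n)$. We prove a Berry–Esseen bound that needs no moment assumption and allows the kernel to depend on the pooled sample. The error is at most $C/\sqrt{L_n}$, where $C$ is absolute and $L_n$ is an entropy of the kernel matrix, and this order is attained. The condition $L_n\to\infty$ is necessary and sufficient for the statistic to be asymptotically Gaussian with a consistent denominator. In particular, kurtosis $o(n^2)$ suffices, and two moments give the rate $(\log n)^{-1/2}$ for a fixed kernel. We also settle their minimax question. Every member $\gamma<1$ of their family of tests is rate optimal over Sobolev balls. The mMMD test is not, whatever the kernel, and we find its exact separation rate.

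## 1. Introduction

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent observations, from which we wish to test
$$\mathbf H_0:P=Q\quad\text{against}\quad \mathbf H_1:P\ne Q.$$
The Maximum Mean Discrepancy (MMD) test of Gretton et al. (2012) is usually calibrated by resampling, because its null limit depends on $P$. Chatterjee and Ramdas (2025), cited below as CR, avoid resampling by reweighting the rows of the kernel matrix. This gives a self-normalized martingale $\eta_n$, the mMMD statistic.

Their main theorem (CR, Theorems 2 and 4) states that $\eta_n\overset{D}{\to}\mathrm N(0,1)$ under $\mathbf H_0$ if the kernel is non-random and its centered version $\bar{\mathsf K}_n$ satisfies
$$\frac{\mathbb E[\bar{\mathsf K}_n(X_1,X_2)^4]+\mathbb E[\bar{\mathsf K}_n(X_1,X_2)^2\bar{\mathsf K}_n(X_1,X_3)^2]}{\mathbb E[\bar{\mathsf K}_n(X_1,X_2)^2]^2}=o(\log^2 n).\tag{1.1}$$
For a fixed kernel their error bound has order $(\log n)^{-1/5}$ (CR, Theorem 13).

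These hypotheses exclude heavy tails, data-driven bandwidths, and the polynomially shrinking bandwidths used in minimax testing. CR leave the last two cases open (Remark 6 and Section 7.2). We replace the hypotheses by a single quantity computed from the data.

### 1.1. Overview of the Results

Our main result, Theorem 3.3, is that under $\mathbf H_0$,
$$\sup_x\big|\mathbb P(\eta_n\le x\mid\mathcal G_n)-\Phi(x)\big|\le \frac{C}{\sqrt{L_n}}$$
for every $n$, every $P$ and every symmetric kernel, including kernels chosen from the pooled sample. Here $\mathcal G_n$ records the pairs $\{X_i,Y_i\}$ without their order or labels. The quantity $L_n\le\log n$ measures how evenly the kernel matrix is spread over its rows.

The bound has the following consequences.

| Setting | CR | This paper |
|---|---|---|
| Fixed kernel | four moments, rate $(\log n)^{-1/5}$ | two moments, rate $(\log n)^{-1/2}$ |
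| Varying kernel | kurtosis $o(\log^2 n)$ | kurtosis $o(n^2)$, which is sharp |
| Median heuristic | open | rate $(\log n)^{-1/2}$ |

Proposition 3.5 shows that the order $L_n^{-1/2}$ is attained, and Theorem 3.6 gives a converse. Section 4 answers the minimax question.

### 1.2. Related Works

CR derive their theorem from the Berry–Esseen bound of Fan and Shao (2018) for self-normalized martingales. Laumann, Liu and Barahona (2026) carry the construction over to independence testing with bounded kernels. Li, Cai and Hu (2026) prove a strong Gaussian approximation for a fixed kernel with four moments, and point out the logarithmic inflation of the variance. The cross-MMD of Shekhar, Kim and Ramdas (2022) reaches a Gaussian limit by sample splitting.

For self-normalized sums of independent variables, moment-free results are due to Bentkus and Götze (1996) and Giné, Götze and Mason (1997). See Li, Liu, Shao, Shi and Xu (2026) for triangular arrays.

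Several of our tools are borrowed. Conditioning on everything but the signs goes back to Efron (1969), and it underlies the wild bootstrap for the MMD (Schrab et al., 2023). We use the normal approximation for quadratic forms of Shao and Zhang (2019), and the exponential martingale for conditionally symmetric increments (de la Peña, 1999). Our lower bound combines the alternatives of Ingster (1987) with low-degree projections of the likelihood ratio (see Kunisky, Wein and Bandeira, 2019). The main new step is Lemma A.2, which shows that a random ordering flattens the spectrum of the reweighted kernel matrix.

## 2. The mMMD Statistic and the Spread of the Kernel Matrix

### 2.1. Preliminaries

Let $n\ge2$. The sample space is Polish, and both it and $P$ may vary with $n$. Write $Z_i=(X_i,Y_i)$. A *swap* at $i$ exchanges $X_i$ and $Y_i$.

**Assumption 2.1.** The kernel $\mathsf K_n(x,y)$ is real and symmetric in $(x,y)$. It may depend on the data, jointly measurably, provided it is unchanged by swaps and by permutations of $Z_1,\dots,Z_n$.

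Any kernel determined by the unlabelled pooled sample qualifies. Put $H_{ii}=0$ and, for $i\ne j$,
$$H_{ij}=\mathsf K_n(X_i,X_j)-\mathsf K_n(X_i,Y_j)-\mathsf K_n(X_j,Y_i)+\mathsf K_n(Y_i,Y_j).$$
With the convention $0/0=0$, the mMMD statistic is
$$\eta_n=\frac{S_n}{V_n},\qquad S_n=\sum_{i=2}^nD_i,\qquad V_n^2=\sum_{i=2}^nD_i^2,\qquad D_i=\frac1i\sum_{j<i}H_{ij}.$$
The test rejects when $\eta_n>z_{1-\alpha}$. Replacing $1/i$ by $i^{-\gamma}$, $0\le\gamma\le1$, gives the family $\eta_{n,\gamma}=S_{n,\gamma}/V_{n,\gamma}$ of CR.

We write $d_K(W)=\sup_x|\mathbb P(W\le x)-\Phi(x)|$, and $d_K(W\mid\mathcal G)$ for its conditional version.

### 2.2. Defining the Spread

Let
$$F_n=\frac{\sum_{i\ne j}H_{ij}^2}{n(n-1)},\qquad w_{ij}=\frac{H_{ij}^2}{\sum_{u\ne v}H_{uv}^2},\qquad w_i=\sum_jw_{ij}.$$
The *spread* of the matrix $H$ is
$$L_n=\sum_{i\ne j}w_{ij}\log\frac1{w_i\vee w_j},$$
where terms with $w_{ij}=0$ are omitted. It takes $O(n^2)$ operations to compute. If $H=0$ then $L_n=0$, and otherwise
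$$\log(1/\max_iw_i)\le L_n\le\sum_i w_i\log(1/w_i)\le\log n.\tag{2.1}$$

Let $\mathcal G_n$ be the $\sigma$-field of events invariant under swaps and permutations of the pairs. Both $F_n$ and $L_n$ are $\mathcal G_n$-measurable.

A swap at $i$ changes the sign of row and column $i$ of $H$. So under $\mathbf H_0$, given $\mathcal G_n$, the matrix $H$ has the law of $(\varepsilon_i\varepsilon_jh_{\pi(i)\pi(j)})$. Here $h$ is the observed matrix, $\pi$ is a uniform permutation, and $\varepsilon$ is an independent vector of fair signs. In this representation,
$$D_i=\varepsilon_i(B\varepsilon)_i,\qquad \eta_n=\frac{\varepsilon^\top B\varepsilon}{\|B\varepsilon\|},\qquad B_{ij}=\frac{h_{\pi(i)\pi(j)}}{i}\mathbf 1\{j<i\}.\tag{2.2}$$

## 3. Null Distribution of the mMMD Test Statistic

Throughout this section $\mathbf H_0$ and Assumption 2.1 hold, and $C,c>0$ are absolute constants. The proofs are in Appendix A. We start with a fixed kernel.

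**Theorem 3.1.** *Let $P$ and the kernel be fixed and non-random, with $0<\mathbb E[H_{12}^2]<\infty$. Then $d_K(\eta_n)=O((\log n)^{-1/2})$.*

**Remark (Martingale energy test).** For $\mathsf K(x,y)=-\|x-y\|$, the triangle inequality gives $H_{12}^2\le4\|X_1-Y_1\|\,\|X_2-Y_2\|$. Theorem 3.1 therefore covers every non-degenerate $P$ on $\mathbb R^d$ with $\mathbb E\|X\|<\infty$. CR assume $\mathbb E\|X\|^4<\infty$.

Next we let the kernel and the distribution vary with $n$.

**Theorem 3.2.** *Let $\mathsf K_n$ be non-random and positive definite, with $0<\mathbb E[H_{12}^4]<\infty$. Put $\kappa_n=\mathbb E[H_{12}^4]/\mathbb E[H_{12}^2]^2$. If $\kappa_n<n^2$, then*
$$d_K(\eta_n)\le\frac{C}{\sqrt{\log(n^2/\kappa_n)}}.$$

**Remark.** We have $\mathbb E[H_{12}^2]=4\mathbb E[\bar{\mathsf K}_n^2]$ and $\mathbb E[H_{12}^4]\le256\,\mathbb E[\bar{\mathsf K}_n^4]$. So $\log^2n$ in (1.1) may be replaced by $n^2$. The condition $\kappa_n=O(n^2)$ does not suffice. For a characteristic kernel and $P=\mathrm{Bernoulli}(\lambda/n)$ we have $\kappa_n\sim n^2/(4\lambda^2)$, while $\liminf_n\mathbb P(\eta_n=0)\ge e^{-2\lambda}$.

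Both theorems follow from our main result.

**Theorem 3.3.** *For every $n\ge2$, every $P$ and every kernel satisfying Assumption 2.1,*
$$d_K(\eta_n\mid\mathcal G_n)\le C\,L_n^{-1/2}\quad\text{almost surely}.$$
*Consequently $d_K(\eta_n)\le C\,\mathbb E[1\wedge L_n^{-1/2}]$.*

**Remark (Infinite variance).** Take $\mathsf K(x,y)=xy$, and let $\xi_i=X_i-Y_i$ lie in the domain of attraction of the normal law. Then $t_n=\max_i\xi_i^2/\sum_i\xi_i^2\to0$ in probability (O'Brien, 1980). Since $w_i\le t_n/(1-t_n)$, we get $\eta_n\overset{D}{\to}\mathrm N(0,1)$ even when $\mathbb E[H_{12}^2]=\infty$.

**Corollary 3.4.** *Let $P$ be a fixed non-atomic law on $\mathbb R^d$. Use the Gaussian or Laplace kernel whose bandwidth is the median of the pooled pairwise distances. Then $d_K(\eta_n)=O((\log n)^{-1/2})$.*

The next result shows that the orders in Theorems 3.1 and 3.3 cannot be improved.

**Proposition 3.5.** *Let $P$ be supported on exactly two points, and let the kernel be fixed, positive definite and characteristic. Put $k=\#\{i:X_i\ne Y_i\}$. Whenever $k\ge C$, we have $L_n=\log k$ and $d_K(\eta_n\mid\mathcal G_n)\ge cL_n^{-1/2}$. If $P$ is fixed, then $d_K(\eta_n)\ge c(\log n)^{-1/2}$ for all large $n$.*

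Finally, divergence of the spread is necessary in the following sense.

**Theorem 3.6.** *For any sequence of distributions and kernels, the following are equivalent.*

- *(a) $L_n\to\infty$ in probability.*
- *(b) $\eta_n\overset{D}{\to}\mathrm N(0,1)$, and $V_n/b_n\to1$ in probability for some positive $b_n$ that are constant or, more generally, unchanged by swaps.*
- *(c) $\mathbb P(\max_i|D_i|<tV_n)\to1$ for every $t>0$.*

For general martingales, negligible increments do not imply a self-normalized central limit theorem. For the mMMD statistic they do.

## 4. Separation Rates Against Smooth Alternatives

Fix $d\ge1$ and $\beta,M,m_0>0$. Let $\mathcal W$ be the set of densities $p$ on $\mathbb R^d$ with $\int(1+\|\omega\|^2)^\beta|\hat p(\omega)|^2d\omega\le M^2$, where $\hat p$ is the unitary Fourier transform. Define
$$\mathcal P^{(0)}=\{p\in\mathcal W:\|p\|_2\ge m_0\},\qquad \mathcal P^{(1)}(\Delta)=\{(p,q)\in\mathcal W^2:\|p-q\|_2\ge\Delta\}.$$
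The lower bound on $\|p\|_2$ keeps the kernel variance from degenerating. CR use such a variance bound as well.

The minimax separation rate is $n^{-2\beta/(d+4\beta)}$ (Li and Yuan, 2024). CR (Section A.3) show that $\eta_{n,\gamma}$ attains it when $\gamma<(d+8\beta)/(2d+8\beta)$, and leave larger $\gamma$ open.

**Theorem 4.1.** *Fix $\gamma\in[0,1]$. Let $N=n$ if $\gamma<1$, and $N=n/\sqrt{\log n}$ if $\gamma=1$. Use the kernel $\exp(-\nu\|x-y\|^2)$ with $\nu=N^{4/(d+4\beta)}$. Then $d_K(\eta_{n,\gamma})\to0$ under $\mathbf H_0$, uniformly over $\mathcal P^{(0)}$. If $\Delta_nN^{2\beta/(d+4\beta)}\to\infty$, then*
$$\inf_{\mathcal P^{(1)}(\Delta_n)}\mathbb P(\eta_{n,\gamma}>z_{1-\alpha})\to1.$$

No kernel removes the logarithm at $\gamma=1$.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Suppose $0<\Delta_n=o\big((\sqrt{\log n}/n)^{2\beta/(d+4\beta)}\big)$. Then, for every sequence of kernels satisfying Assumption 2.1,*
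$$\limsup_n\ \inf_{\mathcal P^{(1)}(\Delta_n)}\mathbb P(\eta_n>0)\le1-c.$$

Thus, at any level $\alpha\le1/2$, the test based on $\eta_{n,\gamma}$ can be made minimax rate optimal if and only if $\gamma<1$. The best separation rate of the mMMD test is exactly $(\sqrt{\log n}/n)^{2\beta/(d+4\beta)}$. The proofs are in Appendix B.

## 5. Conclusion and Future Work

The Gaussian calibration of the mMMD test is controlled by the spread of the kernel matrix, without any moment condition. The row weights that make this possible cost a factor $\sqrt{\log n}$ in sample size against smooth alternatives.

Two questions remain. We have not shown that $\eta_n\overset{D}{\to}\mathrm N(0,1)$ alone, without the second half of Theorem 3.6(b), forces $L_n\to\infty$. We have also not computed the constant in Theorem 3.3.

## References

- V. Bentkus and F. Götze (1996). The Berry–Esseen bound for Student's statistic. *Ann. Probab.* 24.
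- A. Chatterjee and A. Ramdas (2025). A martingale kernel two-sample test. arXiv:2510.11853.
- V. H. de la Peña (1999). A general class of exponential inequalities for martingales and ratios. *Ann. Probab.* 27.
- B. Efron (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.
- X. Fan and Q.-M. Shao (2018). Berry–Esseen bounds for self-normalized martingales. *Commun. Math. Stat.* 6.
- E. Giné, F. Götze and D. M. Mason (1997). When is the Student t-statistic asymptotically standard normal? *Ann. Probab.* 25.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola (2012). A kernel two-sample test. *JMLR* 13.
- Yu. I. Ingster (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.
- D. Kunisky, A. Wein and A. Bandeira (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
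- F. Laumann, Z. Liu and M. Barahona (2026). A martingale kernel independence test. arXiv:2605.22549.
- T. Li and M. Yuan (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *JMLR* 25.
- W. Li, L. Cai and Q. Hu (2026). Martingalized U-statistics-based sequential inference: a blessing of degeneracy. arXiv:2611.00753.
- X. Li, S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.
- G. L. O'Brien (1980). A limit theorem for sample maxima and heavy branches in Galton–Watson trees. *J. Appl. Probab.* 17.
- R. O'Donnell (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton (2023). MMD aggregated two-sample test. *JMLR* 24.
- Q.-M. Shao and Z.-S. Zhang (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47.
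- S. Shekhar, I. Kim and A. Ramdas (2022). A permutation-free kernel two-sample test. *NeurIPS* 35.

# Supplementary Materials

## A. Proof of Results from Section 3

In this appendix $\lesssim$ hides absolute constants. For a matrix $B$, let $\|B\|_F$ be the Frobenius norm and $\|B\|_{S_4}=\|B^\top B\|_F^{1/2}$ the Schatten 4-norm. Put
$$\delta(B)=\|B\|_{S_4}^2/\|B\|_F^2\le1,\qquad\delta(0)=1.$$

### A.1. Proof of Theorem 3.3

We treat the signs and the ordering in (2.2) separately.

**Lemma A.1.** *For every non-random strictly lower triangular $B$, we have $d_K(\varepsilon^\top B\varepsilon/\|B\varepsilon\|)\lesssim\delta(B)$.*

**Lemma A.2.** *Let $h\ne0$ be a non-random symmetric matrix with zero diagonal. Define $F$ and $L$ from $h$ as in Section 2.2, and $B$ by (2.2). Then:*

- *(i) $\mathbb E[\delta(B)^2]\lesssim1/L$;*
- *(ii) $\mathbb P(\|B\|_F^2\ge cFL)\ge1/2$ for an absolute $c>0$;*
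- *(iii) $\mathbb P(\|B\varepsilon\|^2>200F(L+7))\le1/80$.*

If $H=0$, the theorem is trivial. Otherwise, apply Lemma A.1 given $\pi$ and then Lemma A.2(i). This gives $d_K(\eta_n\mid\mathcal G_n)\lesssim\mathbb E_\pi[\delta(B)]\lesssim L_n^{-1/2}$. ∎

#### A.1.1. Proof of Lemma A.1

We may assume $\|B\|_F=1$ and $\delta=\delta(B)\le1/4$. Put
$$A=B+B^\top,\qquad S=\varepsilon^\top B\varepsilon,\qquad V=\|B\varepsilon\|,\qquad U=V^2-1=\varepsilon^\top G\varepsilon,$$
where $G$ is the off-diagonal part of $B^\top B$. Then $\mathbb E[S^2]=1$ and $\|G\|_F\le\delta$. Hence, using Lemma C.2 for the second bound,
$$\mathbb E[U^2]\le2\delta^2,\qquad\mathbb E[U^4]\lesssim\delta^4.\tag{A.1}$$

Fix $x$ with $|x|\le\delta^{-1/2}$, and let
$$W_x=S-xU/2=\tfrac12\varepsilon^\top(A-xG)\varepsilon.$$
Its standard deviation $\sigma_x$ satisfies $|\sigma_x-1|\le|x|\delta\le1/2$. Also $\|A-xG\|_{S_4}\le2\sqrt\delta+|x|\delta\le3\sqrt\delta$. So Lemma C.1 gives $d_K(W_x/\sigma_x)\lesssim\delta$.

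Since $V=1+U/2-(V-1)^2/2$ and $|V-1|\le|U|$, we have
$$|(S-xV)-(W_x-x)|\le|x|U^2/2.$$
By (A.1), the right side exceeds $\delta$ with probability at most $\mathbb P(U^2>\delta^{3/2})\lesssim\delta$. Moreover $\mathbb P(V=0)\le2\delta^2$. Up to an error $O(\delta)$, then, $\mathbb P(S/V\le x)$ lies between the two values $\Phi((x\pm\delta)/\sigma_x)$. Each differs from $\Phi(x)$ by $O(\delta+\delta x^2e^{-2x^2/9})=O(\delta)$.

The range $|x|>\delta^{-1/2}$ follows by monotonicity, because $1-\Phi(\delta^{-1/2})\le\delta$. ∎

#### A.1.2. Proof of Lemma A.2

Scale $h$ so that $F=1$. Then $h_{uv}^2=n(n-1)w_{uv}$. Put $a_u=nw_u$. For $T\ge1$, define
$$\tau_{uv}=\max\Big\{\frac{a_u}T,\frac{a_v}T,\frac{|h_{uv}|}{\sqrt T}\Big\},\qquad\tilde B_{ij}=B_{ij}\mathbf 1\{i\ge\tau_{\pi(i)\pi(j)}\}.$$
This deletes the entries that arrive too early for their size.

If $\tilde B\ne B$, then either some $u$ has position less than $a_u/T$, or some pair $\{u,v\}$ has both positions less than $|h_{uv}|/\sqrt T$. Hence
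$$\mathbb P(\tilde B\ne B)\le\sum_u\frac{w_u}T+\sum_{u<v}\frac{w_{uv}}T=\frac3{2T}.\tag{A.2}$$

**Bound on the mean.** Let $m_i=\sum_{u\ne v}w_{uv}\mathbf 1\{\tau_{uv}\le i\}\le1$. Then $\mathbb E[\tilde B_{ij}^2]=m_i/i^2$ for $j<i$, and
$$\ell:=\mathbb E\|\tilde B\|_F^2=\sum_{i=2}^n\frac{i-1}{i^2}m_i.$$
Take a pair with $w_{uv}>0$ and write $q=w_u\vee w_v$. We have $nq/T\le\tau_{uv}\le n\sqrt q$. Therefore
$$\frac12\log\frac1q-\frac2{n\sqrt{w_u}}\le\log\frac n{2+n\sqrt q}\le\sum_{2\vee\tau_{uv}\le i\le n}\frac1i\le1+\log\frac Tq.$$
Multiply by $w_{uv}$ and sum. Since $\sum_u\sqrt{w_u}\le\sqrt n$ and $1/2\le(i-1)/i\le1$, we obtain
$$L/4-1\le\ell\le L+1+\log T.\tag{A.3}$$

Take $T=200$. Since $\mathbb E\|\tilde B\varepsilon\|^2=\ell\le L+7$, Markov's inequality and (A.2) prove (iii).

If $L$ is below an absolute constant, then (i) is trivial and (ii) follows from $\|B\|_F^2\ge1/4$. So assume from now on that $L$ is large. By (2.1), $n$ is then large too.

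**Bound on the rows.** Let $\tilde A=\tilde B+\tilde B^\top$ and $R=\sum_k(\sum_j\tilde A_{kj}^2)^2$. The terms $\tilde A_{kj}^4$ contribute to $\mathbb E[R]$ at most
$$2\sum_{u\ne v}w_{uv}h_{uv}^2\sum_{i\ge\tau_{uv}}i^{-3}\lesssim\sum_{u\ne v}w_{uv}h_{uv}^2\tau_{uv}^{-2}\le T.$$

For the other terms, condition on $\pi(k)=u$. For distinct $j,j'\ne k$, the conditional mean of $h_{u\pi(j)}^2h_{u\pi(j')}^2$ is at most $2a_u^2$. The entry $\tilde A_{kj}$ vanishes unless $k\vee j\ge a_u/T$. The sum of $(k\vee j)^{-2}$ over such $j$ is $\lesssim1/\max\{k,a_u/T\}$. These terms therefore contribute
$$\lesssim\frac1n\sum_u\sum_k\frac{a_u^2}{\max\{k,a_u/T\}^2}\lesssim\frac Tn\sum_ua_u=T.$$
Thus $\mathbb E[R]\lesssim T$.

**Bound on the variance.** For four distinct indices, dropping the distinctness constraint between the two pairs gives
$$\mathbb E[\tilde B_{ij}^2\tilde B_{i'j'}^2]\le\frac{n(n-1)}{(n-2)(n-3)}\,\mathbb E[\tilde B_{ij}^2]\,\mathbb E[\tilde B_{i'j'}^2].\tag{A.4}$$
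In the expansion of $\|\tilde B\|_F^4$, the terms whose two pairs share an index sum to at most $R$. So
$$\mathrm{Var}(\|\tilde B\|_F^2)\lesssim T+\ell^2/n.\tag{A.5}$$

**Bound on the Schatten norm.** We have $\|\tilde B\|_{S_4}^4=\sum\tilde B_{ij}\tilde B_{ij'}\tilde B_{i'j}\tilde B_{i'j'}$. The terms with $i=i'$ or $j=j'$ sum to at most $2R$.

In any other nonzero term, $j,j'<i\wedge i'$, so the four indices are distinct. The term is at most $\frac12(\tilde B_{ij}^2\tilde B_{i'j'}^2+\tilde B_{ij'}^2\tilde B_{i'j}^2)$. By (A.4),
$$\mathbb E\|\tilde B\|_{S_4}^4\lesssim T+\sum_{2\le i<i'}i^2\frac{m_i}{(ii')^2}\lesssim T+\ell.\tag{A.6}$$

Now take $T=L$, so that $\ell\asymp L$ by (A.3). By (A.2) and (A.5), outside an event of probability $O(1/L)$ we have $B=\tilde B$ and $\|B\|_F^2\ge\ell/2$. This proves (ii). Together with (A.6), it gives
$$\mathbb E[\delta(B)^2]\lesssim1/L+(T+\ell)/\ell^2\lesssim1/L.\qquad∎$$

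### A.2. Proof of Theorems 3.1 and 3.2

Let $g_{ij}=g(Z_i,Z_j)$ for $i\ne j$, where $g$ is symmetric, $0\le g_{ij}\le H_{ij}^2$ and $\mu=\mathbb E[g_{12}]>0$. Put $g_i=\sum_{j\ne i}g_{ij}$, $g_+=\sum_ig_i$ and $t=16\sum_ig_i^2/g_+^2$.

Suppose $g_+>0$. At most $1/t$ indices have $w_i>t$. By Cauchy–Schwarz, the sum of $g_{ij}$ over ordered pairs containing such an index is at most $2(\sum_ig_i^2/t)^{1/2}=g_+/2$. Keeping only the other pairs in $L_n$ gives
$$L_n\ge\frac{g_+}{2n(n-1)F_n}\log\frac1t.$$

Suppose now that
$$\varrho:=\frac{\mathbb E[g_{12}^2]}{n^2\mu^2}+\frac{\mathbb E[g_{12}g_{13}]}{n\mu^2}<1.$$
Both $\mathrm{Var}(g_+)$ and $\mathbb E\sum_ig_i^2$ are $\lesssim\varrho\,\mathbb E[g_+]^2$. So outside an event of probability $O(\sqrt\varrho)$ we have $g_+\ge\mathbb E[g_+]/2$ and $t\le\sqrt\varrho$. There, $L_n\ge\mu\log(1/\varrho)/(8F_n)$. Since $\mathbb E[F_n]=\mathbb E[H_{12}^2]\ge\mu$, Theorem 3.3 yields
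$$d_K(\eta_n)\lesssim\Big(\frac{\mathbb E[H_{12}^2]}{\mu\log(1/\varrho)}\Big)^{1/2}.$$

For Theorem 3.1, take $g_{ij}=H_{ij}^2\wedge1$. Then $\varrho=O(1/n)$.

For Theorem 3.2, take $g_{ij}=H_{ij}^2$. The kernel on pairs that defines $H_{ij}$ is positive definite, and so is its square by the Schur product theorem. Lemma C.3 then gives $\varrho\le\kappa_n/n^2+\sqrt{\kappa_n}/n\le2\sqrt{\kappa_n}/n$. If $n^2/\kappa_n\ge16$, it follows that $\log(1/\varrho)\ge\frac14\log(n^2/\kappa_n)$. Otherwise the claim is trivial. ∎

### A.3. Proof of Corollary 3.4

Choose a compact interval $I\subset(0,\infty)$ with $\mathbb P(\|X_1-X_2\|\in I)>3/4$. By Chebyshev's inequality for U-statistics, the median distance lies in $I$ with probability $1-O(1/n)$.

On $I$, the variable $H_{12}^2$ is Lipschitz in the bandwidth, uniformly in the data. Its mean is positive for each bandwidth, because $H_{12}$ is continuous in $(Z_1,Z_2)$ and is positive when $Z_1=Z_2=(x,y)$ with $x\ne y$. Apply Chebyshev's inequality on a finite net of $I$. This shows that $F_n\ge c_P>0$ for all bandwidths in $I$ simultaneously, with probability $1-O(1/n)$.

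Since $|H_{ij}|\le2$, we have $w_i\le4/(nF_n)$. Now use (2.1) and Theorem 3.3. ∎

### A.4. Proof of Proposition 3.5

**An expansion for general $B$.** Use the notation of Section A.1.1, with $\|B\|_F=1$. Let $g_0$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. For $r\ge1$, put $g(x)=g_0(x/r)$ and $f(x)=xg(x)-g'(x)$. Then $f$ has mean zero under $\mathrm N(0,1)$. Its derivative is bounded uniformly in $r$ and equals $1$ on $[-r,r]$.

Flipping $\varepsilon_i$ negates $\varepsilon_i(B\varepsilon)_i$ and changes $S$ by $-2\varepsilon_i(A\varepsilon)_i$. Average over this flip, expand $g$ to first order and sum over $i$. This gives
$$\mathbb E[Sg(S)]=\mathbb E[(\varepsilon^\top B^\top A\varepsilon)\,g'(S)]+O\Big(r^{-2}\sum_i(A^2)_{ii}^{3/2}\Big).$$
The last sum is at most $\|A\|_F\|A^2\|_F\lesssim\delta$. The form $\varepsilon^\top B^\top A\varepsilon$ has mean $1$ and variance at most $2\|B^\top A\|_F^2\le8\delta^2$. Hence $\mathbb E[f(S)]=O(\delta/r)$.

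Since $f$ is smooth with compact support,
$$f(S/V)=f(S)-\tfrac12USf'(S)+O_r(U^2).$$
This follows from Taylor's theorem when $|U|\le1/2$, and from boundedness otherwise. By (A.1) and $\mathbb E[S^4]\le81$, we also have $\mathbb E[|US|\mathbf 1\{|S|>r\}]\lesssim\delta/r$. Therefore
$$\mathbb E[f(S/V)]=-\tfrac12\mathbb E[SU]+O(\delta/r)+O_r(\delta^2),\qquad\mathbb E[SU]=2\sum_{j<i<l}B_{ij}B_{li}B_{lj}.\tag{A.7}$$

**The two-point law.** Up to swaps and a positive factor, $h_{uv}=1$ when $u\ne v$ both lie in a set of size $k$, and $h_{uv}=0$ otherwise. So $L_n=\log k$, and $\mathbb E[SU]\ge0$ for every $\pi$.

Let $i_1<\dots<i_k$ be the positions of this set. Both $i_j/j$ and $\#\{j:i_j\le i\}/i$ are running averages of exchangeable variables, hence reverse martingales. By Doob's inequality, with probability at least $1/2$ we have $n/(4k)\le i_j/j\le4n/k$ for all $j$. On this event,
$$\mathbb E[SU]\gtrsim(\log k)^{-3/2}\sum_{j<i<l\le k}\frac1{il^2}\gtrsim L_n^{-1/2}.$$

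Average (A.7) over $\pi$, use Lemma A.2(i), and fix $r$ large. For $k\ge C$ this gives $\mathbb E[f(\eta_n)\mid\mathcal G_n]\le-cL_n^{-1/2}$. The first claim follows because $|\mathbb E[f(W)]|\le\|f'\|_1d_K(W)$ for every $W$.

For fixed $P$, the event $k<C$ has exponentially small probability. Taking expectations gives $\mathbb E[f(\eta_n)]\le-\frac c2(\log n)^{-1/2}$ for large $n$, which proves the second claim. ∎

### A.5. Proof of Theorem 3.6

**(a) implies (b).** Theorem 3.3 gives the Gaussian limit. Take $b_n^2=\sum_{j<i}H_{ij}^2/i^2$, or $b_n=1$ if $H=0$. By (A.1) and Lemma A.2(i),
$$\mathbb E[(V_n^2/b_n^2-1)^2\mid\mathcal G_n]\lesssim1/L_n.$$

**(b) implies (c).** Put $d_i=D_i/b_n$, and condition on the data up to swaps. Then $d_i$ is $\varepsilon_i$ times a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. So $\mathbb E\prod_i(e^{d_i}/\cosh d_i)=1$.

The function $\chi(t)=e^{t^2/2}/\cosh t$ exceeds $1$ for $t\ne0$. Hence
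$$\mathbb E\Big[\exp\Big(\frac{S_n}{b_n}-\frac{V_n^2}{2b_n^2}\Big)\chi\big(\max_i|d_i|\big)\Big]\le1.$$
Since $\max_i|d_i|\le V_n/b_n$, the pair $(S_n/b_n,\max_i|d_i|)$ is tight. Any subsequential limit $(\xi,\zeta)$ has $\xi\sim\mathrm N(0,1)$. Fatou's lemma gives $\mathbb E[e^{\xi-1/2}\chi(\zeta)]\le1=\mathbb E[e^{\xi-1/2}]$. So $\zeta=0$ almost surely, which gives (c).

**(c) implies (a).** Fix $\lambda$, and condition on $\mathcal G_n$ with $0<L_n\le\lambda$. Scale so that $F_n=1$. By (2.1), some $u$ has $w_u\ge e^{-\lambda}$. Let $k=\pi^{-1}(u)$.

By symmetry under reversing the order, with probability at least $1/2$ the indices before $k$ carry at least half of $\sum_vh_{uv}^2$. In that case $\sum_jB_{kj}^2\ge e^{-\lambda}/4$. The Paley–Zygmund inequality then gives $D_k^2\ge e^{-\lambda}/8$ with probability at least $1/12$ over the signs. With Lemma A.2(iii), we obtain
$$\mathbb P\big(\max_i|D_i|\ge c_\lambda V_n\mid\mathcal G_n\big)\ge\tfrac1{24}-\tfrac1{80}$$
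for some $c_\lambda>0$. The same bound is trivial when $L_n=0$. So (c) forces $\mathbb P(L_n\le\lambda)\to0$. ∎

## B. Proof of Results from Section 4

In this appendix $\lesssim$ may depend on $d,\beta,M,m_0$ and $\gamma$.

### B.1. Proof of Theorem 4.1

Plancherel's theorem gives
$$\iint e^{-\nu\|x-y\|^2}g(x)g(y)\,dx\,dy=(\pi/\nu)^{d/2}\int e^{-\|\omega\|^2/(4\nu)}|\hat g(\omega)|^2d\omega.$$
If $g$ has Sobolev norm at most $2M$, splitting the integral at $\|\omega\|^2=\nu$ yields
$$\nu^{-d/2}\big(\|g\|_2^2-4M^2\nu^{-\beta}\big)\lesssim\iint e^{-\nu\|x-y\|^2}g(x)g(y)\,dx\,dy\lesssim\nu^{-d/2}\|g\|_2^2.\tag{B.1}$$

#### B.1.1. Type-I error

All estimates below are uniform over $\mathcal P^{(0)}$. Let $\mathcal T$ be the integral operator of $\mathsf K_n$ on $L^2(p)$. Applying (B.1) with $2\nu$ gives $\|\mathcal T\|_{\rm HS}^2\asymp\nu^{-d/2}$.

By Sobolev embedding, $\|p\|_r\lesssim1$ for some $r>2$. Put $1/r'=1-1/r$ and $1/s=1/2+1/(2r)$. Young's and Hölder's inequalities give
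$$\langle f,\mathcal Tf\rangle\le\|e^{-\nu\|\cdot\|^2}\|_{r'}\|fp\|_s^2\lesssim\nu^{-d/(2r')}\|p\|_r\|f\|_{L^2(p)}^2.$$
Since $r'<2$, we get $\|\mathcal T\|_{\rm op}=o(\|\mathcal T\|_{\rm HS})$.

The operator $\bar{\mathcal T}$ of the centered kernel is the compression of $\mathcal T$ to mean-zero functions. So $\|\bar{\mathcal T}\|_{\rm op}\le\|\mathcal T\|_{\rm op}$ and $\|\mathcal T-\bar{\mathcal T}\|_{\rm HS}\le2\|\mathcal T\|_{\rm op}$. Expanding $H_{ij}$ into four centered terms gives
$$\mathbb E[H_{12}^2]=4\,\mathrm{tr}\,\bar{\mathcal T}^2,\qquad\mathbb E[H_{12}H_{23}H_{34}H_{41}]=16\,\mathrm{tr}\,\bar{\mathcal T}^4.$$
Also $\mathbb E[H_{12}^4]\le4\mathbb E[H_{12}^2]$, because $|H_{12}|\le2$. Hence
$$\kappa_n\lesssim\nu^{d/2}=o(n^2),\qquad\omega_n:=\frac{\mathbb E[H_{12}H_{23}H_{34}H_{41}]}{\mathbb E[H_{12}^2]^2}\to0.$$
Theorem 3.2 now settles the case $\gamma=1$.

Let $\gamma<1$. Scale so that $\mathbb E[H_{12}^2]=1$, and put $B_{ij}=i^{-\gamma}H_{ij}\mathbf 1\{j<i\}$. Conditioning on the data up to swaps, Lemma A.1 gives $d_K(\eta_{n,\gamma})\lesssim\mathbb E[\delta(B)]$.

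Fix $t\in(0,1/2)$. Write $B=B'+B''$, where $B'$ holds the rows $i\le tn$. Uniformly in $t$,
$$\mathbb E\|B'\|_F^2\lesssim(tn)^{2-2\gamma},\qquad\mathbb E\|B''\|_F^2\asymp n^{2-2\gamma}.$$
Lemma C.3 gives $\mathbb E[H_{12}^2H_{13}^2]\le\sqrt{\kappa_n}$. Grouping terms by their number of distinct indices, we find
$$\mathrm{Var}(\|B''\|_F^2)+\mathbb E\|B''\|_{S_4}^4\lesssim(tn)^{-4\gamma}\big(n^2\kappa_n+n^3\sqrt{\kappa_n}+n^4\omega_n\big)=o(n^{4-4\gamma}).$$
Now $\delta(B)^{1/2}\le(\|B'\|_F+\|B''\|_{S_4})/\|B''\|_F$. Letting $n\to\infty$ and then $t\to0$ shows that $\mathbb E[\delta(B)]\to0$.

#### B.1.2. Consistency

Let $\mu=\mathbb E[H_{12}]$ and $\zeta=\mathbb E[H_{12}^2]$. We have $\nu^{-\beta}=o(\Delta_n^2)$. Applying (B.1) to $p-q$, and to $p+q$ with $2\nu$, gives $\mu\gtrsim\nu^{-d/2}\Delta_n^2$ and $\zeta\lesssim\nu^{-d/2}$. Thus
$$x_n:=\frac{\sqrt\zeta}{N\mu}\lesssim\frac{\nu^{d/4}}{N\Delta_n^2}\to0.$$

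Lemma C.3 gives $\mathbb E[H_{12}H_{13}]\le\mu\sqrt\zeta$. In the Hoeffding decomposition of $S_{n,\gamma}$, the linear term in $Z_i$ has coefficient at most $n^{1-\gamma}(1+\log(n/i))$. Therefore
$$\mathrm{Var}(S_{n,\gamma})+\mathbb E[V_{n,\gamma}^2]\lesssim n^{3-2\gamma}\mu\sqrt\zeta+\zeta\sum_{i\le n}i^{1-2\gamma}\lesssim(n^{2-\gamma}\mu)^2(x_n+x_n^2).$$
Since $\mathbb E[S_{n,\gamma}]\asymp n^{2-\gamma}\mu$, it follows that $\eta_{n,\gamma}\to\infty$ in probability, uniformly over the alternatives. ∎

### B.2. Proof of Theorem 4.2

We use random alternatives under which the labels of the early pairs and of the heavy rows are nearly fair coins. We then show that the terms involving neither kind of index are too small to matter.

#### B.2.1. The alternatives

Take a smooth compactly supported density $p_0$ that equals a constant $c_0>0$ on $[0,1]^d$. After a dilation, its Sobolev norm is at most $M/2$. Take a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$.

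Put $a=\Delta_n/(2c_0\|\varphi\|_2)$ and $J=\lfloor c_1a^{-1/\beta}\rfloor$. For signs $\theta=(\theta_t)$ indexed by $t\in\{0,\dots,J-1\}^d$, let
$$f_\theta(x)=a\sum_t\theta_t\varphi(Jx-t),\qquad p_\theta=p_0(1+f_\theta),\qquad q_\theta=p_0(1-f_\theta).$$
Then $\|p_\theta-q_\theta\|_2=\Delta_n$. The Sobolev norm of $f_\theta$ is $O(aJ^\beta)$, by differentiation for integer orders and interpolation between them. So $(p_\theta,q_\theta)\in\mathcal P^{(1)}(\Delta_n)$ if $c_1$ is small and $n$ is large.

Let $\mathbb P_1$ be the law of the data when $\theta$ is uniform, and let $\mathbb P_0$ be the null law with density $p_0$. It suffices to show that $\liminf_n\mathbb P_1(S_n\le0)$ is at least an absolute positive constant. The pairs are exchangeable under $\mathbb P_1$, and
$$\Lambda:=\frac{d\mathbb P_1}{d\mathbb P_0}=\mathbb E_\theta\prod_{i=1}^n(1+f_\theta(X_i))(1-f_\theta(Y_i)).$$

Let $\theta'$ be an independent copy of $\theta$. Put $\rho=\int f_\theta f_{\theta'}p_0$ and $s=2\vee(na^2J^{-d/2})$. Since $\rho$ is a multiple of a sum of $J^d$ fair signs, and by the assumption on $\Delta_n$,
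$$\mathbb E[e^{tn\rho}]\le e^{t^2s^2/2}\ \ (t\in\mathbb R),\qquad s=o(\sqrt{\log n}),\qquad\log(1/a)\gtrsim\log n.\tag{B.2}$$

#### B.2.2. Relabelling early pairs and heavy rows

Put
$$m=\lfloor ne^{-s\sqrt{\log n}}\rfloor,\qquad\mathcal I=\{i:w_i>\sqrt a\},\qquad\mathcal J=\mathcal I\cup\{1,\dots,m\}.$$
These sets are unchanged by swaps, and $|\mathcal I|\le a^{-1/2}$. We claim that applying independent fair swaps at the indices in $\mathcal J$ changes $\mathbb P_1$ by $o(1)$ in total variation.

Define $\Lambda'$ like $\Lambda$, but with the product over $i>m$. It is a conditional expectation of $\Lambda$ under $\mathbb P_0$. So, by (B.2),
$$\mathbb E_0[(\Lambda-\Lambda')^2]=\mathbb E\big[(1+\rho)^{2n}-(1+\rho)^{2n-2m}\big]\le\mathbb E\big[2m|\rho|e^{2n|\rho|}\big]\le\frac{4m}ne^{9s^2/2}\to0.$$

Let $\Pi$ denote averaging over all swaps in $\mathcal J$. This is a contraction on $L^1(\mathbb P_0)$, and the relabelled data have density $\Pi\Lambda$. A swap at $i\le m$ leaves $\Lambda'$ unchanged. Any other swap changes $\log\Lambda'$ by $O(a)$. Hence $|\Pi\Lambda'-\Lambda'|\lesssim\sqrt a\,\Lambda'$. It follows that $\mathbb E_0|\Pi\Lambda-\Lambda|\to0$, as claimed.

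#### B.2.3. Bound on the remaining terms

Let
$$S^\circ=\sum_{j<i;\ i,j\notin\mathcal J}\frac{H_{ij}}i,\qquad F^\circ=\frac{\sum_{i,j\notin\mathcal I}H_{ij}^2}{n(n-1)},\qquad b=\sqrt{F_nL_n}.$$
By the definition of $L_n$,
$$b^2\ge F^\circ\log(a^{-1/2})\gtrsim F^\circ\log n.\tag{B.3}$$

The space $L^2(\mathbb P_0)$ is the orthogonal sum of subspaces $\mathcal E_A$, $A\subset\{1,\dots,n\}$. Here $\mathcal E_A$ consists of the functions that are odd under each swap in $A$ and even under the other swaps. The factor $(1+f_\theta(x))(1-f_\theta(y))$ has odd part $f_\theta(x)-f_\theta(y)$ and even part $1-f_\theta(x)f_\theta(y)$. So the component of $\Lambda$ in $\mathcal E_A$ has squared norm
$$\mathbb E\big[(2\rho)^{|A|}(1+\rho^2)^{n-|A|}\big]\lesssim(s/n)^{|A|}\qquad(|A|\le4).\tag{B.4}$$
Here we used Cauchy–Schwarz and (B.2), which implies $\mathbb E[e^{2n\rho^2}]\le(1-4s^2/n)^{-1/2}$.

Let $W$ be the part of $S^\circ$ with $n_1<i\le n_2$, and let $\sigma^2$ be the sum of the squares of its terms. Under random swaps, $\sigma$ is unchanged and $W$ is a quadratic form in the signs with indices at most $n_2$. Lemma C.2 gives $\mathbb E_0[W^4/\sigma^4]\le81$. Moreover, $W^2/\sigma^2$ lies in the sum of the $\mathcal E_A$ with $A\subset[1,n_2]$ and $|A|\le4$. By (B.4) and Cauchy–Schwarz,
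$$\mathbb E_1[W^2/\sigma^2]=\mathbb E_0[\Lambda W^2/\sigma^2]\lesssim(1+sn_2/n)^2.$$

Exchangeability gives $\mathbb E_1[H_{ij}^2\mathbf 1\{i,j\notin\mathcal I\}/F^\circ]\le1$. Hence $\mathbb E_1[\sigma^2/F^\circ]\le1+\log(n_2/n_1)$, and
$$\mathbb E_1\big[|W|/\sqrt{F^\circ}\big]\lesssim(1+sn_2/n)\sqrt{1+\log(n_2/n_1)}.$$

Let $l_0=\lceil\log_2s\rceil$. Apply this bound to the block $(m,n2^{-l_0}]$ and to the blocks $(n2^{-l},n2^{1-l}]$, $1\le l\le l_0$. Summing gives
$$\mathbb E_1\big[|S^\circ|/\sqrt{F^\circ}\big]\lesssim\sqrt{\log(n/m)}+s=o(\sqrt{\log n}).$$
With (B.3), we conclude that
$$\mathbb P_1(|S^\circ|>tb)\to0\quad\text{for every }t>0.\tag{B.5}$$

#### B.2.4. Completing the proof

Under $\mathbb P_1$, condition on $\theta$ and on the data up to swaps. The orientations of the pairs are then independent signs with means $O(a)$. For large $n$, the conditional variance of $S_n$ is therefore at least $\frac12\sum_{j<i}H_{ij}^2/i^2$.

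Lemma A.2(ii) applies to this sum, because the pairs are exchangeable. Together with Lemma C.2, it gives $\mathbb P_1(|S_n|\ge2c_2b)\ge2c_2$ for an absolute $c_2\in(0,1/2)$.

Now apply fair swaps in $\mathcal J$. They leave $b$ and $S^\circ$ unchanged, and turn $S_n$ into $S^\circ+\Xi$. Given the data, $\Xi$ is a centered polynomial of degree at most two in the new signs. Let $v^2$ be its conditional variance.

By Section B.2.2 and (B.5), $\mathbb P(|\Xi|\ge c_2b)\ge c_2$ for large $n$. By Chebyshev's inequality, $\mathbb P(|\Xi|\ge c_2b,\ v<c_2^2b)\le c_2^2$. Hence $\mathbb P(v\ge c_2^2b)\ge c_2/2$.

By Lemma C.2, $\Xi\le-c_3v$ with conditional probability at least $c_3$, where $c_3>0$ is absolute. Using Section B.2.2 and (B.5) once more,
$$\mathbb P_1(S_n\le0)\ge\mathbb P(S^\circ+\Xi\le0)-o(1)\ge c_2c_3/2-o(1).\qquad∎$$

## C. Technical Results

**Lemma C.1** (Shao and Zhang, 2019, Theorem 3.1, for fair signs). *Let $A\ne0$ be symmetric with zero diagonal, and put $\sigma^2=2\|A\|_F^2$. Then, for an absolute constant $C$,*
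$$d_K\Big(\frac{\varepsilon^\top A\varepsilon}\sigma\Big)\le\frac C{\sigma^2}\Big[\Big(\sum_i(A^2)_{ii}^2\Big)^{1/2}+\|A^2\|_F\Big]\le C\,\delta(A).$$

**Lemma C.2.** *Let $\Xi$ be a polynomial of degree at most two in independent signs with means in $[-1/2,1/2]$. Put $v^2=\mathbb E[\Xi^2]$. Then, for absolute constants $C,c>0$:*

- *$\mathbb E[\Xi^4]\le Cv^4$, and one may take $C=81$ for fair signs;*
- *$\mathbb P(|\Xi|\ge v/2)\ge c$;*
- *if $\mathbb E[\Xi]=0$, then $\mathbb P(\Xi\le-cv)\ge c$.*

*Proof.* The first claim is hypercontractivity (O'Donnell, 2014, Chapters 9 and 10). The second is the Paley–Zygmund inequality for $\Xi^2$. For the third, Hölder's inequality gives $\mathbb E|\Xi|\ge v/\sqrt C$. So $\mathbb E[\Xi^-]\ge v/(2\sqrt C)$, and we apply Paley–Zygmund to $\Xi^-$. ∎

**Lemma C.3.** *Let $g$ be a measurable positive definite kernel, let $Z_1,Z_2,\dots$ be i.i.d., and put $g_{ij}=g(Z_i,Z_j)$. If $\mathbb E[g_{12}^2]<\infty$, then*
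$$\mathbb E[g_{12}g_{13}]\le\mathbb E[g_{12}^2]^{1/2}\,\mathbb E[g_{12}].$$

*Proof.* Let $\mathcal T$ be the integral operator of $g$. Take a bounded $f$ supported on a set where $g(z,z)$ is bounded. Taking expectations in $m^{-2}\sum_{i,j\le m}f(Z_i)f(Z_j)g_{ij}\ge0$ and letting $m\to\infty$ gives $\langle f,\mathcal Tf\rangle\ge0$. Such $f$ are dense, so $\mathcal T$ is positive. Hence
$$\|\mathcal T1\|^2\le\|\mathcal T\|_{\rm op}\langle1,\mathcal T1\rangle\le\|\mathcal T\|_{\rm HS}\langle1,\mathcal T1\rangle,$$
which is the claim. ∎
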